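# The Seed Behind the Mixing: Sharp Randomness–Round Trade-offs in Parallel Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drawing the schedule of a parallel sampler at random can reduce its rounds from order $(\log n)^2$ to order $\log\log n$. We ask how much randomness this takes. Rounds use exact conditional marginals, blocks may adapt to sampled values, the scheduler's seed takes at most $K$ values, and the output law must be within a fixed KL divergence of the target. For the uniform law on balanced binary strings we determine the least number of rounds, with its leading constant, for every $K\to\infty$. Polynomially many schedules give $\Theta(\log n)$ rounds. Reaching $O(\log\log n)$ rounds is possible if and only if the seed has $n^{\Omega(1/\log\log n)}$ bits. The Beta$(1,1)$–Bernoulli target instead has a threshold at $\sqrt n$ schedules. With $K=n^u$, it needs an explicit multiple of $\ln n$ rounds for $u<1/2$, and $(\frac12+o(1))\log_2\ln n$ rounds for $u>1/2$. The last bound holds on every run, which settles the hard-cap constant left open by Wu (2026).

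## 1 Introduction

A masked diffusion model saves sequential calls by filling many positions at once, independently. This biases the output in a direction that depends on the *schedule*, the ordered list of blocks. Wu (2026) showed that the biases of different schedules can cancel. On the balanced slice and on the Beta$(1,1)$–Bernoulli law, a fixed schedule needs order $(\log n)^2$ rounds at a fixed tolerance, while a random one needs order $\log\log n$. Those random schedules use a uniform permutation of all $n$ coordinates, and this randomness is not charged.

**Counting seeds.** Let $R(n,K,\varepsilon)$ be the least hard cap on rounds among adaptive policies whose seed takes at most $K$ values and whose output law $Q$ has $\mathrm{KL}(p\|Q)\le\varepsilon$. Write $s=\ln K$ for the seed length. The sampled values are free and may guide later blocks. On the slice, only the two ends of this function were known: $K=1$ (Wen et al., 2026) and unrestricted $K$ (Wu, 2026). We ask what lies between.

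**Four bits, three schedules.** Sample the six balanced strings of length four in two rounds of two. Each pairing of the coordinates gives mass $\frac14$ to two of these strings and $\frac1{16}$ to the other four. Equal mixtures of one, two and three pairings have divergences $0.519$, $0.370$ and $0.288$, and the last equals that of full relabelling. Each schedule overweights part of the target, and the seed must be long enough for these parts to cover it.

**The answer.** Put
$$f(z)=\tfrac12(e^z-1-z).$$
Let $\lambda_+(u)$, for $u>0$, and $\lambda_-(u)$, for $0<u<\frac12$, be the positive roots of
$$f(\lambda_+)=u\lambda_+,\qquad f(-\lambda_-)=u\lambda_-.$$
On the balanced slice, whenever $s\to\infty$ and $s=n^{o(1)}$,
$$R(n,K,\varepsilon)=\log_2\ln n+(1+o(1))\,\frac{\ln n}{\lambda_+(s/\ln n)}.$$
Table 1 lists the regimes. With free randomness the two targets need the same order of rounds. To reach that order, the full-support target needs about $\frac12\log_2n$ seed bits, while the slice needs more than every power of $\log n$.

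*Table 1: Least hard cap at a fixed tolerance, up to a factor $1+o(1)$.*

| seed budget | balanced slice (§3) | Beta–Bernoulli (§4) |
|---|---|---|
| $1\ll s\ll\ln n$ | $(\ln n)^2/(4s)$ | not determined here |
| $K=n^u$, $0<u<\frac12$ | $\ln n/\lambda_+(u)$ | $\ln n/\lambda_-(u)$ |
| $K=n^u$, $u>\frac12$ | $\ln n/\lambda_+(u)$ | $\frac12\log_2\ln n$ |
| $\ln n\ll s=n^{o(1)}$ | $\log_2\ln n+\ln n/\ln(s/\ln n)$ | $\frac12\log_2\ln n$ |
| $s\ge n^{\Omega(1)}$ | $\log_2\ln n$ | $\frac12\log_2\ln n$ |

**Related work.** Wen et al. (2026) prove the order $(\log n)^2$ on the slice for deterministic adaptive policies. With unrestricted seeds, Wu (2026) obtains the cap $\log_2\ln n+O_\varepsilon(1)$ there, and places the Beta–Bernoulli cap between $(\frac12-o(1))\log_2\ln n$ and $\log_2\ln n+O_\varepsilon(1)$. Li, Jin and Wei (2026) construct targets on which four schedules beat every deterministic three-round policy. They ask in general how small a successful library can be. Zhang and Alanwar (2026) trade the number of plans against the memory of a sequential sampler on the slice. Their Corollary 2 subsamples relabellings, as our constructions do.

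The link between the size of a mixture and the likelihood ratios of its components is soft covering, or channel resolvability (Wyner, 1975; Han and Verdú, 1993). The new work is to optimize these ratios over all adaptive policies with a given number of rounds, and to control forward KL without long runs.

## 2 Model

**Rounds and seeds.** We use the interface of Wu (2026). In each round a policy chooses a block of unrevealed coordinates as a function of its seed and the committed history. The block is filled by independent draws from the exact conditional marginals at the start of the round. The seed is independent of these draws and has an arbitrary law on at most $K$ values. The output law is thus a mixture of the laws of at most $K$ deterministic adaptive policies. A *hard cap* $r$ means that every run of positive probability finishes within $r$ rounds. Divergences are in nats, and $L=\ln n$.

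**The two targets.** Both have a state $(m,a)$ at which every unrevealed coordinate has marginal $P=a/m$. A block of size $b$ draws $X\sim\mathrm{Bin}(b,P)$ ones.

- The *balanced slice* is the uniform law on $\Omega=\{x\in\{0,1\}^n:|x|=n/2\}$, for even $n$. Here $m$ counts unrevealed coordinates and $a$ the ones still required. The state starts at $(n,n/2)$ and moves to $(m-b,a-X)$. It is *legal* if $0\le a\le m$, and the output lies in $\Omega$ exactly when all states are legal.
- The *Beta–Bernoulli* law draws $\Theta$ uniformly from $[0,1]$ and then $n$ independent Bernoulli$(\Theta)$ bits. The state starts at $(2,1)$ and moves to $(m+b,a+X)$, ending at size $N=n+2$. Under the target, $a$ is uniform on $\{1,\dots,m-1\}$ at each fixed size $m$.

We write $R_{\rm bal}$ and $R_{\rm BB}$ for the two round complexities.

**The action of a run.** With $\mathrm{kl}$ the binary divergence, define
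$$Y_t=m_t\,\mathrm{kl}(P_t\|P_{t-1}),\qquad S=\sum_tY_t,$$
where $Y_t=0$ if $m_t=0$ or the new state is illegal. Put
$$A(m,a)=\binom maP^a(1-P)^{m-a},\qquad A^*(m,a)=mP(1-P)A(m,a),$$
with $A(0,0)=1$. For $0<a<m$, the standard Stirling bounds read
$$\big(8mP(1-P)\big)^{-1/2}\le A(m,a)\le\big(2\pi mP(1-P)\big)^{-1/2}.\tag{1}$$

**Lemma 1 (likelihood identity; Appendix A).** *For block values leading from a legal state $(m,a)$ to a legal state $(m',a')$, the ratio of sampler to target probability is $e^{Y}A(m,a)/A(m',a')$ on the slice, and $e^{-Y}A^*(m',a')/A^*(m,a)$ on the Beta–Bernoulli target. Hence a deterministic policy with output law $q$ satisfies, for $p(x)>0$,*
$$\ln\frac{q(x)}{p(x)}=\begin{cases}S+\ln A(n,n/2)&\text{(slice)},\\ \ln\big(4A^*(N,|x|+1)\big)-S&\text{(Beta–Bernoulli)}.\end{cases}$$

**Lemma 2 (one round; Appendix A).** *For a sampler round with block size $b$ and new size $m'$, put $y=b/m'$ and $v=m'P(1-P)$. If $v\ge\frac12$, then*
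$$\mathbb EY\le\frac y2+\frac{y(1+y)}v,\qquad \mathbb EY^2\le3y^2+\frac yv.$$
*On the Beta–Bernoulli target, $v\ge\frac12$ always holds, and also $\mathbb EY\ge y/2-y/(6v)$.*

**Lemma 3 (standard covering tools; Appendix A).** *Let $\Gamma>0$.*

*(a) Every law $q$ satisfies $p\{q\ge\Gamma p\}\le1/\Gamma$. For every set $E$, $\mathrm{KL}(p\|q)\ge p(E)\ln(1/q(E))-H_2(p(E))$, with $H_2$ the binary entropy.*

*Now let $q$ be a random law, $\hat q$ the average of $k$ independent copies, and $g(x)=\mathbb E[q(x)\mathbf 1\{q(x)\le\Gamma p(x)\}]$.*

*(b) For $p(x)>0$ and $0<\delta<1$, $\Pr(\hat q(x)<(1-\delta)g(x))\le\exp\big(-\delta^2kg(x)/(2\Gamma p(x))\big)$.*

*(c) $\mathbb E\,\mathrm{TV}(\hat q,\mathbb Eq)\le1-\sum_xg(x)+\frac12\sqrt{\Gamma/k}$.*

**Results used from Wu (2026).**

- **(W1)** (Appendices D–E.) From a legal slice state with $d=\min(a,m-a)$, any policy finishes in $\Omega$ within $r\ge1$ further rounds with probability at most $36(d+1)^{-2^{-r}}$. In particular, $R_{\rm bal}\ge\log_2L-O_\varepsilon(1)$ for all $K$.
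- **(W2)** (Appendix C, after Stam, 1978.) A fixed slice schedule has $\mathrm{KL}(p\|q)\le\sum_t b_t(b_t-1)/\big(2(m_{t-1}-1)(m_t+1)\big)$, where singleton rounds contribute zero.
- **(W3)** (Appendix F.) The Beta–Bernoulli target has a fixed schedule with divergence at most $\varepsilon$ and $O_\varepsilon(L^2)$ rounds. Also, $R_{\rm BB}\ge(\frac12-o(1))\log_2L$ for all $K$.
- **(W4)** (Lemma Z5.) Let $8\le c\le N/4$ be an integer and $0<\upsilon\le\theta\le\frac14$. Draw $d$ uniformly from $\{c,\dots,2c-1\}$ and $a$ uniformly from $\{1,\dots,d-1\}$. The total variation between $a+\mathrm{Bin}(N-d,a/d)$ and the uniform law on $\{1,\dots,N-1\}$ is at most
$$2\sqrt{c/N}+3/c+3\sqrt{\ln c/(\upsilon c^2)}+4\theta+\upsilon\sqrt{N/\theta}+2/(N+1).$$

## 3 The balanced slice: the trade-off and a strong converse

**Theorem 4.** *Fix $\varepsilon>0$, let $n\to\infty$ through even integers, and let $s=\ln K$ depend on $n$.*

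*(a) Suppose $s\to\infty$ and $s=n^{o(1)}$, and put $r_0=L/\lambda_+(s/L)$. Then $r_0\to\infty$ and*
$$R_{\rm bal}(n,K,\varepsilon)=\log_2L+(1+o(1))\,r_0.$$

*(b) Under the same hypotheses, fix $\eta\in(0,\frac12)$. Every policy with at most $K$ seed values and cap at most $\log_2L+(1-2\eta)r_0$ has $\mathrm{TV}(p,Q)=1-o(1)$.*

*(c) If $s\ge n^\gamma$ for a fixed $\gamma>0$, then $R_{\rm bal}(n,K,\varepsilon)=\log_2L+O_{\varepsilon,\gamma}(1)$.*

*The upper bounds are attained by mixtures of relabellings of one fixed schedule.*

**Why the reverse divergence sets the seed length.** Suppose a round shrinks $m$ by a factor $e^z$. Its binomial count has about $e^z$ times the variance of the target's hypergeometric count. Under the sampler's own law, the round therefore adds about
$$\mathrm{KL}\big(\mathcal N(0,e^z)\,\|\,\mathcal N(0,1)\big)=f(z)$$
to $\ln(q/p)$. The steps $z$ sum to about $L$, so by convexity $r$ rounds add at least about $rf(L/r)$. One seed value then covers target mass at most about $e^{-rf(L/r)}$. The equation $rf(L/r)=s$ defines $r_0$.

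**Adaptive blocks.** Appendix B makes this argument valid for all policies. Lemma 1 and Pinsker's inequality bound $\ln(q/p)$ below by a sum of squared binomial deviations. An exponential supermartingale compares that sum with a tangent of $f$, however the block sizes are chosen. This accounts for the rounds needed to reach size about $s^2$, and (W1) accounts for the rest.

**The construction.** Appendix C shrinks $m$ geometrically while that is safe, then switches to a square-root ladder like Wu's. Of its $K$ components, $K-1$ are independent random relabellings. The last is the original schedule, which bounds the loss on the few strings that the others miss.

**Corollary 5.** *Fix $\varepsilon>0$.*

*(a) $R_{\rm bal}=O(\log\log n)$ if and only if $s\ge n^{\Omega(1/\log\log n)}$.*

*(b) $R_{\rm bal}=\log_2\ln n+O(1)$ if and only if $s\ge n^{\Omega(1)}$.*

*(c) Under the hypotheses of Theorem 4(a), the least expected number of executed rounds, without a cap, is $(e^{-\varepsilon}+o(1))(\log_2L+r_0)$.*

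*Proof.* We have $\lambda_+(u)\sim4u$ as $u\to0$ and $\lambda_+(u)\sim\ln u$ as $u\to\infty$. This gives the slice column of Table 1. Parts (a) and (b) follow by passing to subsequences, since $R_{\rm bal}$ is nonincreasing in $K$.

For the lower bound in (c), let $r=\lfloor(1-2\eta)(\log_2L+r_0)\rfloor$, and force the policy to commit all remaining coordinates in round $r$. Theorem 4(b) gives a set $E$ with $p(E)\to1$ that the modified policy hits with probability $o(1)$. By Lemma 3(a), the original policy hits $E$ with probability at least $e^{-\varepsilon}-o(1)$. It therefore exceeds $r$ rounds with probability at least $e^{-\varepsilon}-o(1)$. Let $\eta\downarrow0$.

For the upper bound, use Wu's dilution. Give weight $e^{\varepsilon'-\varepsilon}$ to the construction with $K-1$ schedules and tolerance $\varepsilon'$, give the rest to the one-round schedule, and let $\varepsilon'\downarrow0$. ∎

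## 4 Beyond the slice: a threshold at $\sqrt n$ schedules

On the Beta–Bernoulli target the action enters Lemma 1 with a minus sign. Every deterministic policy then has $q\le\sqrt N\,p$, however few rounds it uses.

**Theorem 6.** *Fix $\varepsilon>0$.*

*(a) There is $C_\varepsilon$ such that, for $n\ge2$, every policy with at most $K$ seed values, cap $r$ and divergence at most $\varepsilon$ satisfies*
$$\ln K\ge\tfrac12\ln n-\tfrac12\bar r-C_\varepsilon\sqrt{\bar r+1},\qquad \bar r=r(1-n^{-1/r})\le\min(r,L).$$

*(b) If $K=n^{u+o(1)}$ with $0<u<\frac12$, then $R_{\rm BB}(n,K,\varepsilon)=(1+o(1))\,L/\lambda_-(u)$.*

*(c) If $K\ge n^u$ with $u>\frac12$, then $R_{\rm BB}(n,K,\varepsilon)=(\frac12+o(1))\log_2L$.*

Appendix D proves the lower bounds and Appendix E the upper bounds. By (a), $O(\log\log n)$ rounds require $\sqrt n/(\log n)^{O(1)}$ seed values. Part (c) is new even for unrestricted seeds.

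**A short floor.** Wu's recursive construction attains the constant $\frac12$ in the mean. To turn total variation into forward KL it mixes in an exact $n$-round schedule, called the floor, and so it gives no useful cap. The floor need not be exact: its logarithmic loss only has to be moderate in $L^2$. The next lemma adapts Wu's common-mass argument (Lemma Z6) accordingly.

**Lemma 7 (short floor; Appendix A).** *On the Beta–Bernoulli target, for each $r\ge1$ there is a fixed schedule with at most $r$ rounds whose law $q_0$ has the following property. If $\mathrm{TV}(p,\tilde Q)\le\Delta\le1/e$, then for every law $Q$,*
$$\mathrm{KL}\big(p\,\|\,(1-\Delta)Q+\Delta q_0\big)\le\mathrm{KL}(\tilde Q\|Q)+10\,rN^{1/r}\sqrt\Delta.$$

When $\Delta$ is polynomially small, a constant $r$ suffices. By (W4) such a $\Delta$ is available if the last round starts from size $N^{1/4+\gamma}$, for any fixed small $\gamma>0$. Recursing and letting $\gamma\downarrow0$ gives (c).

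## 5 Scope and limits

The results concern exact marginals and a fixed tolerance. They are asymptotic, and no practical speedup is claimed. The lists of schedules come from the probabilistic method: choosing an entry is charged, but storing the list is not. For the Beta–Bernoulli target, we have not determined the least cap for subpolynomial $K$ or inside the window $K=n^{1/2+o(1)}$. Weighted slices are not treated, because the exact identity of Lemma 1 uses exchangeability.

## Appendix A. Proofs of Lemmas 1, 2, 3 and 7

*Proof of Lemma 1.* On the slice, given block values have target probability $\binom{m'}{a'}/\binom ma$ and sampler probability $P^{a-a'}(1-P)^{(m-a)-(m'-a')}$. The ratio of sampler to target is
$$\frac{A(m,a)}{\binom{m'}{a'}P^{a'}(1-P)^{m'-a'}}=\frac{A(m,a)}{A(m',a')}\,e^{Y}.$$
On the Beta–Bernoulli target the two probabilities are $\mathrm B(a',m'-a')/\mathrm B(a,m-a)$ and $P^{a'-a}(1-P)^{(m'-a')-(m-a)}$, with $\mathrm B$ the beta function. Since $A^*(m,a)=P^a(1-P)^{m-a}/\mathrm B(a,m-a)$, the same rearrangement applies. A deterministic policy has one run for each output, so the ratios telescope. Finally, $A(0,0)=1$ and $A^*(2,1)=\frac14$. ∎

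*Proof of Lemma 2.* Let $\psi(w)=(1+w)\ln(1+w)-w$. Taylor's formula gives, for $w\ge-1$,
$$\psi(w)-\frac{w^2}2+\frac{w^3}6=\frac{w^4}3\int_0^1\Big(\frac{1-t}{1+tw}\Big)^3dt\in\Big[0,\frac{w^4}3\Big].$$
With $\xi=P'-P=\pm(X-bP)/m'$, at a legal successor
$$Y=m'\big[P\psi(\xi/P)+(1-P)\psi(-\xi/(1-P))\big].\tag{2}$$
The polynomial $w^2/2-w^3/6+w^4/3$ is nonnegative on $\mathbb R$, so the resulting upper bound on $Y$ also holds at illegal successors.

Put $\sigma^2=bP(1-P)$. The third central moment of $X$ has modulus at most $\sigma^2$, and the fourth is at most $3\sigma^4+\sigma^2$. In the expansion of (2), the quadratic term has mean $y/2$. The cubic term has mean of modulus at most $y/(6v)$, and the quartic term has mean at most $y^2/v+y/(3v^2)$. Both bounds on $\mathbb EY$ follow. For the second moment, use $Y\le m'\xi^2/(P(1-P))$. On the Beta–Bernoulli target, $v\ge a(m-a)/m\ge\frac12$. ∎

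*Proof of Lemma 3.* Part (a) is Markov's inequality and data processing. Let $\hat g\le\hat q$ be the average of the truncated copies, which at $x$ lie in $[0,\Gamma p(x)]$ and have mean $g(x)$. Part (b) is the multiplicative Chernoff bound for $\hat g(x)$. For (c),
$$\mathrm{TV}(\hat q,\mathbb Eq)\le\sum_x(\mathbb Eq-g)+\sum_x(g-\hat g)_+,\qquad \mathbb E(g-\hat g)_+\le\tfrac12\sqrt{\Gamma pg/k}.$$
Sum the last bound using Cauchy–Schwarz. ∎

*Proof of Lemma 7.* Use the sizes $m_t=\lceil2(N/2)^{t/r}\rceil$, dropping empty blocks. Then $m_t/m_{t-1}\le2N^{1/r}$. By (1), $A^*\ge\frac14$, so Lemma 1 gives $\ln^+(p/q_0)\le S$.

Under $p$, given a state $(m,a)$, the variable $\Theta$ is Beta$(a,m-a)$. Its variance is at most $P(1-P)/m$, and its kurtosis is at most $9$ because both parameters are at least one. The next value $P'$ is a conditional expectation of $\Theta$, so Jensen's inequality gives $\mathbb E(P'-P)^4\le9(P(1-P)/m)^2$. Since $Y\le m'(P'-P)^2/(P(1-P))$, we get $\|Y_t\|_{L^2(p)}\le3m_t/m_{t-1}$. Hence
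$$\|\ln^+(p/q_0)\|_{L^2(p)}\le6rN^{1/r}.$$

Assume $\mathrm{KL}(\tilde Q\|Q)<\infty$, and let $g=\min(p,\tilde Q)$. By the log-sum inequality, the divergence to be bounded is at most
$$\sum_x g\ln\frac g{(1-\Delta)Q}+\sum_x(p-g)\ln\frac{p-g}{\Delta q_0}.$$
The first sum is at most
$$-\ln(1-\Delta)+\mathrm{KL}(\tilde Q\|Q)+\sum_x(\tilde Q-g)\ln\frac Q{\tilde Q-g}.$$
The measure $\tilde Q-g$ has mass at most $\Delta\le1/e$, so Jensen's inequality bounds its last term by $\Delta\ln(1/\Delta)$. By Cauchy–Schwarz, the second sum is at most $\Delta\ln(1/\Delta)+6rN^{1/r}\sqrt\Delta$. Finally, $-\ln(1-\Delta)+2\Delta\ln(1/\Delta)\le4\sqrt\Delta$. ∎

## Appendix B. The converse in Theorem 4

We prove (b). With Lemma 3(a) it gives the lower bound in (a), and the lower bound in (c) is (W1).

Write $\lambda=\lambda_+(s/L)$, so that $s=r_0f(\lambda)$. We first note that
$$r_0\to\infty,\qquad e^\lambda=o(s).\tag{3}$$
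If $r_0$ were bounded along a subsequence, then $\lambda=\Omega(L)$ and $s=n^{\Omega(1)}$ there, contrary to the hypothesis. The second claim follows from $s\to\infty$ when $\lambda\le1$, and from $f(\lambda)=\Omega(e^\lambda)$ when $\lambda>1$.

We also use the function $h(y)=y-\ln(1+y)$, for which
$$h(e^z-1)=2f(z),\qquad h(y)=\int_0^y\frac{t\,dt}{1+t}\ge\frac{y^2}{2(1+y)}\quad(y\ge0).\tag{4}$$
Let $T(z)=f(\lambda)+f'(\lambda)(z-\lambda)$ be the tangent of $f$ at $\lambda$.

**Lemma B1.** *For each $\alpha\in(0,1)$ there is $\zeta>0$, depending only on $\alpha$, such that the following holds with $\theta=\zeta e^{-\lambda}$. Let $Z$ be the standardization of a $\mathrm{Bin}(b,P)$ variable with $P(1-P)\ge\frac16$ and variance $\sigma^2\ge e^z-1$, where $z>0$. Then*
$$\mathbb E\exp\Big(-\frac\theta2\big[(e^z-1)Z^2-z\big]\Big)\le e^{-(1-\alpha)\theta T(z)}.$$

*Proof.* Let $\phi(\xi)=\mathbb Ee^{-\xi Z^2/2}$. The condition on $P$ gives $\mathbb EZ^4\le3$, so
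$$\phi(\xi)\le\exp(-\xi/2+3\xi^2/8).\tag{5}$$
Every binomial atom is at most $1/\sigma$ (see Wu, Lemma TG1). Comparing a sum with an integral, for $0<\xi\le\sigma^2$ we get
$$\phi(\xi)\le\sigma^{-1}\big(1+\sigma\sqrt{2\pi/\xi}\big)\le4\xi^{-1/2}.$$
Use (5) on $[0,\frac23]$, the bound $\phi(\xi)\le\phi(\frac23)\le e^{-1/6}$ on $[\frac23,256]$, and the last display above $256$. Together they give
$$\phi(\xi)\le(1+\xi)^{-1/40}\qquad(0\le\xi\le\sigma^2).\tag{6}$$

Take $\zeta\le\alpha/4$, and put $\xi=\theta(e^z-1)\le\sigma^2$ and $\omega=\theta e^z$.

If $\omega\le\alpha/2$, then (4) and (5) bound the logarithm of the expectation by
$$-\theta f(z)+\tfrac32\omega\theta f(z)\le-(1-\alpha)\theta f(z)\le-(1-\alpha)\theta T(z).$$

If $\omega>\alpha/2$, then $z>\lambda$ and $\xi\ge\omega/2$. In this case $T(z)>0$, and
$$\theta\big(z/2+T(z)\big)\le\tfrac12\theta e^\lambda(1+z-\lambda)=\tfrac\zeta2\ln\frac{e\omega}\zeta\le\tfrac\zeta2\Big[\ln\frac{2e}\zeta+\ln\Big(1+\frac\omega2\Big)\Big].$$
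For $\zeta$ small in terms of $\alpha$, this is at most $\frac1{40}\ln(1+\omega/2)$ for all $\omega>\alpha/2$. Now apply (6). ∎

Fix a policy as in (b), with cap $r$, and a seed value of positive probability. Let $q$ be the output law for this seed, and pad finished runs with empty rounds. All estimates below are uniform in the policy and the seed. Put
$$r_1=\lfloor(1-\eta)r_0\rfloor,\qquad M=\lceil4s^2\rceil.$$
Call a state *central* if $|P-\frac12|\le m^{-1/4}$. For large $n$, a central state with $m>M$ has $P\in[\frac14,\frac34]$.

*Step 1 (noncentral runs).* Let $\mathcal B$ be the set of $x\in\Omega$ whose run visits a noncentral state with $m>M$. Read the coordinates in commitment order, breaking ties by index. Each next index is determined by the values already read, so under $p$ the sequence of values is again uniform on $\Omega$. Hoeffding's (1963) inequality for sampling without replacement gives, for large $n$,
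$$p(\mathcal B)\le\sum_{m>M}2e^{-2\sqrt m}\le e^{-2s}.$$

*Step 2 (slow runs).* Consider runs that output a point of $\Omega\setminus\mathcal B$ and have $m_{r_1}>M$. There are none if $r\le r_1$. Otherwise, their minority count after round $r_1$ is at least $M/4\ge e^\lambda$, and $r-r_1\le\log_2L-\eta r_0+1$. By (W1) and (3), their probability is at most
$$36\exp\big(-2^{\eta r_0-1}/r_0\big)=o(1).$$

*Step 3 (the action of fast runs).* Call a round $t\le r_1$ *active* if it is nonempty and starts at a central state with $m_{t-1}>M$. For an active round put $\bar m_t=\max(m_t,M)$ and
$$z_t=\ln\Big(1+\frac{4b_tP_{t-1}(1-P_{t-1})}{\bar m_t}\Big),\qquad W_t=\frac{2(X_t-b_tP_{t-1})^2}{\bar m_t}.$$
For other rounds put $z_t=W_t=0$. Each $z_t$ is determined before the draws of round $t$.

Let $\mathcal F$ be the event that the output lies in $\Omega\setminus\mathcal B$ and $m_{r_1}\le M$. On $\mathcal F$ we have $Y_t\ge W_t$. This is Pinsker's inequality when $m_t>0$, and $X_t=b_tP_{t-1}$ when $m_t=0$.

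In an active round, $4P_{t-1}(1-P_{t-1})\ge1-4m_{t-1}^{-1/2}$. Concavity of the logarithm then gives
$$z_t\ge\big(1-4m_{t-1}^{-1/2}\big)\ln\frac{m_{t-1}}{\bar m_t}\ge\int_{\bar m_t}^{m_{t-1}}\big(1-4m^{-1/2}\big)\frac{dm}m.$$
On $\mathcal F$ these intervals partition $[M,n]$, so $\sum_tz_t\ge L-O(\ln s)$. Lemma 1 and (1) now yield
$$\ln\frac qp\ge\sum_{t\le r_1}W_t-\tfrac12\ln(2n)\ge\sum_{t\le r_1}\Big(W_t-\frac{z_t}2\Big)-O(\ln s).\tag{7}$$
Also $\sum_tz_t\ge(1-o(1))r_0\lambda$ and $\lambda f'(\lambda)\ge2f(\lambda)$, so on $\mathcal F$
$$\sum_{t\le r_1}T(z_t)=r_1f(\lambda)+f'(\lambda)\Big(\sum_tz_t-r_1\lambda\Big)\ge f(\lambda)\big((2-o(1))r_0-r_1\big)\ge(1+\eta-o(1))s.\tag{8}$$

*Step 4 (the supermartingale).* Take $\alpha=\eta/8$. Lemma B1 applies conditionally to each active round, where $W_t=\frac12(e^{z_t}-1)Z^2$. Inactive rounds have $T(0)\le0$. Therefore
$$\exp\Big(-\theta\sum_{i\le t}\big[W_i-z_i/2-(1-\alpha)T(z_i)\big]\Big)$$
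is a supermartingale under the sampler. The sum at $t=r_1$ is below $-\alpha s$ with probability at most $e^{-\alpha\theta s}$, which is $o(1)$ by (3). Outside this event, (7) and (8) give $\ln(q/p)\ge(1+\eta/2)s$ on $\mathcal F$ for large $n$.

*Step 5 (all seeds).* Let $\mathcal H=\{x\in\Omega:q(x)\ge e^{(1+\eta/2)s}p(x)\}$. Steps 2–4 show that $q(\Omega\setminus(\mathcal B\cup\mathcal H))=o(1)$. Remove from $\Omega$ the sets $\mathcal B\cup\mathcal H$ of all seeds, and call the remainder $E$. Then $Q(E)=o(1)$, while Step 1 and Lemma 3(a) give
$$p(E)\ge1-e^{-s}-e^{-\eta s/2}\to1.\qquad∎$$

## Appendix C. The construction in Theorem 4

Fix $\delta\in(0,\frac12)$ with $-3\ln(1-\delta)<\varepsilon$. Let $B$ be a large integer depending only on $\delta$, and let $\mu>0$ be a parameter.

*Step 1 (the schedule).* Set $M_0=B$ and
$$M_{j+1}=\min\{n,\ M_j+\lceil\rho_jM_j\rceil\},\qquad\rho_j=\min\{e^\mu-1,\ M_j/\ln M_j\},$$
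until $M_J=n$. The schedule leaves $M_{J-1},\dots,M_0$ coordinates unrevealed in its $J$ *bulk* rounds, and then commits $B$ singletons. Call step $j$ *geometric* if $\rho_j=e^\mu-1$, and a *ladder* step otherwise. Ladder steps have the smaller indices.

Put $\ell_j=\ln M_j$. An untruncated ladder step has $\ell_{j+1}\ge2\ell_j-\ln\ell_j$. For $\ell_j\ge4$ this implies
$$\ell_{j+1}-2\ln\ell_{j+1}\ge2(\ell_j-2\ln\ell_j).$$
Hence $\ell_j\ge2^{j-1}\ln B$ on ladder steps, and there are at most $\log_2L+1$ of them. There are at most $L/\mu+1$ geometric steps. The total length is at most
$$\log_2L+L/\mu+B+2.\tag{9}$$

*Step 2 (two sums).* Let $y_j=M_{j+1}/M_j-1$, so that $y_j\le\rho_j+1/M_j\le e^\mu$. Over ladder steps, $\sum\rho_j/M_j=\sum1/\ell_j\le4/\ln B$. If the geometric steps start at size $M_*$, then over them $\sum\rho_j/M_j\le e^\mu/M_*\le2/\ln B$. Also $\sum_jM_j^{-2}\le2/B$. So for large $B$,
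$$\sum_jy_j/M_j\le\delta/8.\tag{10}$$

Since $0\le h'(y)\le y$, we have $h(y_j)\le h(\rho_j)+y_j/M_j$. Along ladder steps $\rho_j$ at least doubles and stays below $e^\mu$, so there $\sum h(\rho_j)\le2e^\mu$. Each geometric step has $h(\rho_j)=2f(\mu)$. Thus
$$\tfrac12\sum_jh(y_j)\le D:=\frac{Lf(\mu)}\mu+2e^\mu.\tag{11}$$
Let $q$ be the law of the schedule. By (W2), (4) and (11),
$$\mathrm{KL}(p\|q)\le\sum_j\frac{y_j^2}{2(1+y_j)}\le2D,\qquad\sum_jy_j^2\le8e^\mu D.\tag{12}$$

*Step 3 (the typical likelihood ratio).* Stop the bulk rounds when $P$ first leaves $(\frac14,\frac34)$, keeping the exit value. The stopped $P$ is a martingale with total variance at most $\frac14\sum_jy_j/M_j$. By (10) and Chebyshev's inequality, it exits with probability at most $\delta/2$.

In every round up to the exit, Lemma 2 applies with $v\ge3M_j/16$. By (10) and (12), the conditional means of the increments $Y$ sum to at most $\frac12\sum_jy_j+O(e^\mu)$, and their conditional variances sum to $O(e^\mu D)$. Moreover, (11) gives $\frac12\sum_jy_j\le D+\frac12\ln(n/B)$.

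If there is no exit, the singleton rounds are exact and the output lies in $\Omega$. Lemma 1 and (1) then give $\ln(q/p)\le S_{\rm bulk}-\frac12\ln n+\frac12\ln(2B)$. A second use of Chebyshev's inequality shows that
$$q\{x\in\Omega:\ q(x)\le e^Gp(x)\}\ge1-\delta,\qquad G=D+C_\delta\sqrt{e^\mu D},\tag{13}$$
for a constant $C_\delta$.

*Step 4 (a short list).* Let $\hat q$ average the laws of $K-1$ independent uniform relabellings of the schedule, and put $Q=(1-\delta)\hat q+\delta q$. Permutations act transitively on $\Omega$. So by (13), the function $g$ of Lemma 3 with $\Gamma=e^G$ satisfies $g\ge(1-\delta)p$ at every point of $\Omega$. By Lemma 3(b), each $x\in\Omega$ has $Q(x)\ge(1-\delta)^3p(x)$ except with probability at most
$$\beta=\exp\big(-\delta^2(K-1)e^{-G}/4\big).$$
In the exceptional case use $Q\ge\delta q$. By (12), $\mathbb E_p\ln^+(p/q)\le\mathrm{KL}(p\|q)+1\le2D+1$. Therefore
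$$\mathbb E\,\mathrm{KL}(p\|Q)\le-3\ln(1-\delta)+\beta\big(\ln(1/\delta)+2D+1\big).$$
If $s\to\infty$ and $G\le(1-c)s$ for a fixed $c>0$, the last term tends to zero. Some list then has divergence at most $\varepsilon$.

*Step 5 (the choice of $\mu$).* For (a), take $\mu=(1-\eta)\lambda$. The power series of $f$ gives $Lf(\mu)/\mu\le(1-\eta)s$, so $G\le(1-\eta+o(1))s$ by (3). Use (9) and let $\eta\downarrow0$. For (c), take $\mu=\gamma L/2$. Then $G=O(n^{\gamma/2})=o(s)$, and (9) is $\log_2L+O_{\varepsilon,\gamma}(1)$. ∎

## Appendix D. The lower bounds in Theorem 6

*Part (a).* Fix a small $\delta>0$, and let $E_0$ be the set of outputs whose final value $P$ lies in $[\delta,1-\delta]$. Then $p(E_0)\ge1-3\delta$.

Fix a seed, with output law $q$. Under the sampler, $P_t$ is a martingale. Apply Markov's inequality at its first exit from $[\delta^2,1-\delta^2]$. The probability that it exits and the output still lies in $E_0$ is at most $\delta$.

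Pad every run to $r$ rounds, and put $y_t=1-m_{t-1}/m_t$. The ratios $m_{t-1}/m_t$ have product $2/N\ge1/n$, so the AM–GM inequality gives $\sum_ty_t\le\bar r$ on every run. Over the rounds that start inside $[\delta^2,1-\delta^2]$,
$$\sum_t\frac{y_t}{v_t}\le\frac2{\delta^2}\sum_t\frac{b_t}{m_t^2}\le\frac2{\delta^2}\sum_t\Big(\frac1{m_{t-1}}-\frac1{m_t}\Big)\le\delta^{-2}.$$
By Lemma 2, the increments $Y_t$ of those rounds have conditional means summing to at most $\bar r/2+2\delta^{-2}$. Their conditional variances sum to at most $3\bar r+\delta^{-2}$.

On $E_0$, (1) gives $4A^*(N,|x|+1)\ge\sqrt{\delta n}$. Lemma 1 and Chebyshev's inequality therefore give
$$q\{x\in E_0:\ q(x)<e^Gp(x)\}\le2\delta,\qquad G=\tfrac12L-\tfrac12\bar r-C_\delta\sqrt{\bar r+1},$$
for a constant $C_\delta$.

Suppose $K\le\delta e^G$, and remove from $E_0$ the sets $\{q\ge e^Gp\}$ of all seeds. The remainder $E$ has $p(E)\ge1-4\delta$ and $Q(E)\le2\delta$. For $\delta$ small in terms of $\varepsilon$, Lemma 3(a) then gives $\mathrm{KL}(p\|Q)>\varepsilon$. Hence $\ln K>G+\ln\delta$, which proves (a).

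*Parts (b) and (c).* The function $f(-z)/z=\frac12-(1-e^{-z})/(2z)$ increases strictly from $0$ to $\frac12$. Suppose $r\le L/z$ for a fixed $z>\lambda_-(u)$. Then $\bar r\le L(1-e^{-z})/z$, so (a) gives $\ln K\ge(f(-z)/z-o(1))L$. This contradicts $K=n^{u+o(1)}$ and proves the lower bound in (b). The lower bound in (c) is (W3). ∎

## Appendix E. The upper bounds in Theorem 6

Both constructions are compared with *ideal* components, which draw an initial set of coordinates from the target's own marginal and then run ordinary rounds. That marginal is the Beta–Bernoulli law of smaller dimension, with the same oracle. Suppose each initial draw is replaced by a sampler with divergence at most $\varepsilon'$. The chain rule and joint convexity then give
$$\mathrm{KL}(\tilde Q\|Q)\le\varepsilon'\tag{14}$$
for any mixture $\tilde Q$ of ideal components and the corresponding actual mixture $Q$.

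### E.1 Below the threshold

**Lemma E1.** *Let $\rho=m'/m$ lie in a fixed compact subset of $(1,\infty)$, and put $b=m'-m$. If $a$ is uniform on $\{1,\dots,m-1\}$, then $a+\mathrm{Bin}(b,a/m)$ is within total variation $O(m^{-1/5})$ of uniform on $\{1,\dots,m'-1\}$.*

*Proof.* We use the uniform local limit bound (see Pitman, 1997). A binomial $X$ of variance $\sigma^2>0$ satisfies
$$\big|\Pr(X=i)-\sigma^{-1}\varphi((i-\mathbb EX)/\sigma)\big|\le C\sigma^{-2},$$
where $\varphi$ is the standard normal density and $C$ is absolute.

Fix $a'$ such that $P'=a'/m'$ has $P'(1-P')\ge m^{-1/5}$, and put $\sigma^2=bP'(1-P')$. Then $\sigma^2=\Omega(m^{4/5})$ and $\sigma^2=O(m)$. Consider the $O(m^{3/5})$ integers $a$ with $|a'-\rho a|\le m^{3/5}$. For large $m$ they lie in $\{1,\dots,m-1\}$, and their binomial variances are $\sigma^2(1+O(m^{-1/5}))$. The draw $a'-a$ differs from its mean by $a'-\rho a$. So the transition from $a$ to $a'$ has probability at least
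$$\sigma_+^{-1}\varphi\big((a'-\rho a)/\sigma_-\big)-O(m^{-4/5}),\qquad\sigma_\pm=\sigma(1\pm C'm^{-1/5}).$$
Comparison with the Gaussian integral shows that the sum over these $a$ is at least $\rho^{-1}(1-O(m^{-1/5}))$. Thus $a'$ has probability at least $(1-O(m^{-1/5}))/(m'-1)$. The excluded values of $a'$ have uniform mass $O(m^{-1/5})$. ∎

*Proof of the upper bound in (b).* Fix $0<\mu<\lambda_-(u)$, and put
$$J=\lfloor(\ln N-L^{1/4})/\mu\rfloor,\qquad m_t=\lceil Ne^{-\mu(J-t)}\rceil\quad(0\le t\le J).$$
Then $J\sim L/\mu$, $\ln m_0=L^{1/4}+O(1)$, and $m_t/m_{t-1}\to e^\mu$ uniformly. Let $\tilde q$ be the ideal component that draws $m_0-2$ coordinates exactly and then follows these sizes.

By Lemma E1 and contraction of total variation, each count $a_t$ is within $O(m_0^{-1/5})$ of uniform. The uniform relabelling of $\tilde q$ is exchangeable, so it is within the same distance of $p$. By a union bound, all rounds have $v_t=m_tP_{t-1}(1-P_{t-1})\ge\sqrt{m_0}$, except with probability $O(Lm_0^{-1/5})$.

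In such a round, Lemma 2 gives $\mathbb EY_t^2\le4$ and $\mathbb EY_t\ge\kappa_n$, where $\kappa_n\to(1-e^{-\mu})/2$. As $Y_t\ge0$, conditionally
$$\mathbb Ee^{-\theta Y_t}\le\exp(-\theta\kappa_n+2\theta^2).$$
Take $\theta=L^{-1/4}$. The probability that all rounds are of this kind and $S\le J(\kappa_n-3\theta)$ is at most $e^{-J\theta^2}$.

Lemma 1 and (1) give $\ln(\tilde q/p)\le\frac12\ln N-S$. Hence, outside a set of $\tilde q$-mass $e^{-\Omega(L^{1/4})}$,
$$\ln(\tilde q/p)\le\big(f(-\mu)/\mu+o(1)\big)L.$$
Since $f(-\mu)/\mu<u$, Lemma 3(c) supplies $K-1$ relabellings whose average $\tilde Q$ has $\mathrm{TV}(p,\tilde Q)\le\Delta=e^{-\Omega(L^{1/4})}$.

Replace the exact initial draws by the fixed schedule of (W3), with divergence at most $\varepsilon/2$ and $O_\varepsilon(\sqrt L)$ rounds. Add the floor of Lemma 7 with $r=J$. By (14), the divergence is at most $\varepsilon/2+O(L\sqrt\Delta)\le\varepsilon$ for large $n$. There are at most $K$ schedules, each with at most $(1+o(1))L/\mu$ rounds. Let $\mu\uparrow\lambda_-(u)$. ∎

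### E.2 Above the threshold

Fix $\gamma\in(0,\frac18]$ with $\frac12+3\gamma<u$. Put $r_*=\lceil16/\gamma\rceil$, and let $N_0$ be large in terms of $\gamma$ and $\varepsilon$. We define a mixture for every size $N$ by recursion, with divergence $\varepsilon_N$ and $K_N$ schedules. For $N\le N_0$, use singletons, so that $\varepsilon_N=0$ and $K_N=1$.

*Step 1 (one ideal round).* For $N>N_0$, put $c=\lceil N^{1/4+\gamma}\rceil$. Then $2c\le N^{1/4+2\gamma}\le\sqrt N$. A random ideal component $\tilde q$ picks $d$ uniformly from $\{c,\dots,2c-1\}$ and a uniform set of $d-2$ coordinates. It draws those exactly and commits the rest in one round. The law $\mathbb E\tilde q$ is exchangeable. So (W4), with $\theta=N^{-\gamma}$ and $\upsilon=N^{-1/2-\gamma}$, gives
$$\mathrm{TV}(p,\mathbb E\tilde q)=O\big(N^{-\gamma/2}\sqrt{\ln N}\big).$$

*Step 2 (few components).* Let $P$ and $P'$ be the values before and after that round. By Lemma 1 and (1),
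$$\frac{\tilde q}p\le2\sqrt{\frac Nd}\,\sqrt{\frac{P'(1-P')}{P(1-P)}}\;e^{-Y}.$$
By symmetry, assume $P'=\rho P$ with $\rho\ge1$. The second square root is at most $\sqrt\rho$. Since $NP\ge1$, (2) gives $Y\ge\rho\ln\rho-\rho+1$. Hence $\tilde q\le C\sqrt{N/c}\;p$ everywhere, for an absolute $C$.

By Lemma 3(c), there are $k=\lceil N^\gamma\sqrt{N/c}\,\rceil$ ideal components whose average is within $\Delta=N^{-\gamma/4}$ of $p$, provided $N_0$ is large.

*Step 3 (recursion).* In each of these components, replace the exact draw by the mixture already defined at size $d$. Add the floor of Lemma 7 with $r=r_*$. By (14),
$$\varepsilon_N\le\max_{c\le d<2c}\varepsilon_d+10r_*N^{-\gamma/16},\qquad K_N\le k\max_{c\le d<2c}K_d+1.$$
Along any chain of calls, each size above $N_0$ is at least the square of the next. For large $N_0$ this gives
$$\varepsilon_N\le10r_*\sum_{i\ge0}N_0^{-2^i\gamma/16}\le\varepsilon.$$
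Induction also gives $K_N\le N^{1/2+3\gamma}$, because
$$k(2c)^{1/2+3\gamma}+1=O\big(N^{1/2+\gamma}c^{3\gamma}\big)=O\big(N^{1/2+5\gamma/2}\big).$$
Thus $K_N\le n^u$ for large $n$.

*Step 4 (the cap).* Each recursive call adds one round and multiplies $\ln N$ by at most $\frac14+2\gamma$. The innermost call is a base schedule or a floor. So every component has at most
$$\frac{\ln\ln N}{\ln\big(1/(\frac14+2\gamma)\big)}+1+\max(N_0,r_*)$$
rounds. Letting $n\to\infty$ and then $\gamma\downarrow0$ gives $(\frac12+o(1))\log_2\ln n$, which proves (c). ∎
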